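# A Short Proof of the Performance Bound for Unbiased One-Bit Universal Decentralized Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a network of $K$ sensors that observe a deterministic parameter in independent, additive, zero-mean noise confined to $[-U,U]$. Each sensor reports one bit to a fusion center, and the design may not use the noise pdf. Xiao, Luo, and Giannakis showed that an unbiased estimator of this kind has a worst-case mean-squared error (MSE) of at least $U^2/(4K)$. We give a short, self-contained proof, which yields the larger bound $4U^2/(\pi^2K)$ under the same assumptions. We take the noise pdf to be a half period of a cosine. A single integral estimate then bounds the Fisher information of all one-bit quantizers at once.**

***Index Terms*—Cramér–Rao bound, Fisher information, one-bit quantization, universal decentralized estimation.**

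## I. INTRODUCTION

Suppose that $K$ sensors measure the same unknown quantity and that each can send only one bit to a fusion center (FC). A decentralized estimation scheme (DES) is called *universal* when neither its quantizers nor its fusion rule depend on the noise probability density function (pdf). For a bounded parameter and bounded noise, Luo [2] constructed universal schemes with an MSE of order $1/K$. Xiao, Luo, and Giannakis [1] supplied a converse: if the noise ranges over $[-U,U]$, then at every parameter value the worst-case MSE of an unbiased universal DES is at least $U^2/(4K)$.

The main task in proving this converse is to bound the Fisher information of a bit whose decision region is an arbitrary measurable set. The proof in [1] smooths a triangular pdf and passes to a limit, rearranges the decision region into two extremal shapes, and verifies an inequality in two variables. Kipnis and Duchi [3] treated the same task for Gaussian noise by approximating the region with finitely many intervals and using induction on their number. In [4], they obtained an information bound of $4f(0)^2$ per bit for symmetric log-concave pdfs $f$ that satisfy an additional monotonicity condition.

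A related line of work concerns identical quantizers and the worst parameter value in a known interval. There, Chen and Varshney [5] showed that a sinusoidal response, which makes the Fisher information constant, is optimal (see also [6], [7]). The cosine pdf that produces this response and the constant $4/\pi^2$ both come from that work. Its bound, however, scales with the range of the parameter, whereas the bound in [1] scales with the range of the noise and holds at each parameter value.

In this letter, we use the cosine pdf to prove the result of [1], with $U^2/(4K)$ improved to $4U^2/(\pi^2K)$. Unbiasedness is needed under this one pdf only. The argument has two parts. Section II proves the standard Cramér–Rao lower bound (CRLB) for independent bits. Section III shows that, under cosine noise, the mean of any bit and its rescaled derivative form a point of the unit disk. The second part replaces the smoothing, the rearrangement, and the case analysis of [1], and it never examines the shape of the decision region.

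## II. ONE-BIT DECENTRALIZED ESTIMATION

Sensor $k$ observes

$$x_k=\theta+n_k,\qquad k=1,\dots,K, \tag{1}$$

where $\theta\in\mathbb R$ is unknown. The $n_k$ are independent, with zero-mean pdfs supported in $[-U,U]$, $U>0$. The sensor sends a bit $m_k\in\{-1,1\}$, and we describe its quantizer by the measurable function

$$s_k(x)=E[m_k\mid x_k=x]\in[-1,1].$$

The quantizers of [1] are those with $s_k=1$ on a set $S_k$ and $s_k=-1$ elsewhere. Intermediate values allow the sensors to randomize independently. The FC outputs $\hat\theta=\Gamma(m_1,\dots,m_K)$, where $\Gamma$ is any real-valued function. Put

$$g_k(\theta)=E_\theta[m_k],\qquad \mu(\theta)=E_\theta[\hat\theta]. \tag{2}$$

For given noise pdfs, the DES is *unbiased* if $\mu(t)=t$ throughout the parameter interval, which we assume has positive length. It is *locally unbiased at* $\theta$ if $\mu(\theta)=\theta$ and $\mu'(\theta)=1$. We use the CRLB in the following form and include the usual proof.

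*Proposition 1:* Let $\omega>0$. Suppose that every $g_k$ is differentiable at $\theta$ and satisfies

$$g_k(\theta)^2+\frac{g_k'(\theta)^2}{\omega^2}\le 1. \tag{3}$$

Then $\mu$ is differentiable at $\theta$, and

$$E_\theta(\hat\theta-\theta)^2\ge\frac{\mu'(\theta)^2}{K\omega^2}. \tag{4}$$

*Proof:* The bit $m_k$ equals $b\in\{-1,1\}$ with probability $q_k(b)=(1+bg_k)/2$. If $|g_k(\theta)|<1$, set $z_k(b)=bg_k'/(1+bg_k)$. Otherwise (3) forces $g_k'(\theta)=0$, and we set $z_k=0$. Either way,

$$\partial_\theta q_k(b)=q_k(b)z_k(b),\qquad E_\theta[z_k(m_k)]=0.$$

The variance of $z_k(m_k)$ is $(g_k')^2/(1-g_k^2)$ or $0$, so by (3) it is at most $\omega^2$. By independence, $Z=\sum_k z_k(m_k)$ has mean zero and variance at most $K\omega^2$. Differentiating the finite sum $\mu=\sum_{b_1,\dots,b_K}\Gamma(b_1,\dots,b_K)\prod_k q_k(b_k)$ gives

$$\mu'(\theta)=E_\theta[\hat\theta Z]=E_\theta[(\hat\theta-\theta)Z].$$

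The Cauchy–Schwarz inequality now yields (4). ∎

*Example 2:* From now on, let $\omega=\pi/(2U)$, and consider the zero-mean pdf

$$f_c(x)=\begin{cases}\dfrac{\omega}{2}\cos\omega x, & |x|\le U,\\[4pt] 0,&\text{otherwise.}\end{cases} \tag{5}$$

Under this noise, a sign detector has the sinusoidal response $g_k(\theta)=\sin\omega\theta$ for $|\theta|\le U$ (cf. [5]), so (3) holds there with equality. With sign detectors at all sensors, the estimator $\hat\theta=(K\omega)^{-1}\sum_k m_k$ is locally unbiased at $\theta=0$. Its MSE at that point is $1/(K\omega^2)=4U^2/(\pi^2K)$.

We show next that, under $f_c$, condition (3) holds for every quantizer.

## III. A PERFORMANCE BOUND FOR UNIVERSAL DECENTRALIZED ESTIMATION

Following [1], we judge a universal DES by its worst-case MSE

$$D(\theta)=\sup E_\theta(\hat\theta-\theta)^2,$$

where the supremum runs over all zero-mean noise pdfs supported in $[-U,U]$. When $\theta$ is known to lie in $[-V,V]$, the upper bound that [1] quotes for the scheme of [2] is

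$$D(\theta)\le\frac{(U+V)^2}{K}. \tag{6}$$

We use (6) only for comparison. The lower bound rests on the following lemma.

*Lemma 3:* Let $s:\mathbb R\to[-1,1]$ be measurable, and let $g(\theta)=\int s(x)f_c(x-\theta)\,dx$. Then $g$ is differentiable, and for every $\theta\in\mathbb R$,

$$g(\theta)^2+\frac{g'(\theta)^2}{\omega^2}\le1. \tag{7}$$

*Proof:* The pdf $f_c$ is Lipschitz on $\mathbb R$, has compact support, and is differentiable except at $\pm U$. Dominated convergence therefore permits differentiation under the integral, and

$$\Bigl(g(\theta),\ \frac{g'(\theta)}{\omega}\Bigr)=\frac\omega2\int_{-U}^{U}s(\theta+x)\,(\cos\omega x,\ \sin\omega x)\,dx. \tag{8}$$

Write the left side as $r(\cos\varphi,\sin\varphi)$ with $r\ge0$, and take the inner product of (8) with $(\cos\varphi,\sin\varphi)$. This gives

$$r=\frac\omega2\int_{-U}^{U}s(\theta+x)\cos(\omega x-\varphi)\,dx\le\frac12\int_{-\pi/2}^{\pi/2}|\cos(t-\varphi)|\,dt=1,$$

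because $|\cos|$ has period $\pi$ and integral $2$ over any period. ∎

Inequality (7) has the form of the classical Bernstein–Szegő inequality for trigonometric polynomials. Projecting a vector integral onto its own direction is likewise a standard device.

*Theorem 4:* Fix $K\ge1$ and any parameter value $\theta$. Consider a one-bit DES, with arbitrary and possibly different quantizers, that is unbiased, or only locally unbiased at $\theta$, when all noises have pdf $f_c$. Then

$$D(\theta)\ge\frac{4U^2}{\pi^2K}>\frac{U^2}{4K}. \tag{9}$$

In particular, (9) holds for every unbiased universal DES.

*Proof:* Give every sensor the noise pdf $f_c$. By Lemma 3, each $g_k$ satisfies (3), so Proposition 1 applies. Either form of unbiasedness gives $\mu'(\theta)=1$. Hence the MSE under $f_c$ is at least $1/(K\omega^2)=4U^2/(\pi^2K)$. The strict inequality in (9) follows from $\pi<4$. ∎

*Remark 5:* The bound (9) survives if only infinitely differentiable pdfs are admitted and unbiasedness is assumed under those. For $0<\varepsilon<U$, let the noise be a cosine variable on $[-(U-\varepsilon),U-\varepsilon]$ plus an independent variable $w$ with a smooth symmetric pdf supported in $[-\varepsilon,\varepsilon]$. The sum has a smooth zero-mean pdf supported in $[-U,U]$. Apply Lemma 3 to $s(x)=E[s_k(x+w)]$, with $U-\varepsilon$ in place of $U$. Proposition 1 gives $D(\theta)\ge4(U-\varepsilon)^2/(\pi^2K)$, and $\varepsilon$ is arbitrary.

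Example 2 shows that the constant $4/\pi^2$ is exact for locally unbiased estimation under $f_c$. We do not claim that it is exact for the worst case over all pdfs. The ratio of the upper bound (6) to the lower bound (9) for unbiased schemes is $(\pi^2/4)(1+V/U)^2$. When $V\ll U$, the factor of $4$ obtained in [1] is thus reduced to $\pi^2/4\approx2.47$.
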